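# A Short Proof of Safety for Opponent-Exploitation Subgame Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Exploitation Search (SES), introduced by Liu et al. [2022], refines a strategy in a zero-sum imperfect information game so that it takes advantage of an opponent model. Its main guarantee limits the resulting increase in exploitability to $2\Delta/(1-(2\tau+1)\alpha)$. Here $\alpha$ is the exploitation level, $\Delta$ is the error of the blueprint values, and $\tau$ is the relative distance of the model from equilibrium. We give a short, self-contained proof that needs neither a separation of infosets by sign nor an induction over the game tree. It yields the stronger bound $2(1-\alpha)\Delta/(1-(\tau+1)\alpha)$ on a larger range of $\alpha$. A small game shows that this bound and its range are both optimal. The same game shows that the error term in the companion exploitation guarantee needs a correction, which we supply.

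## 1 Introduction

Real-time search lets an agent start from a coarse blueprint strategy and refine it in the subgames that arise during play. With imperfect information, a local refinement can hurt globally, because the opponent may respond by entering the subgame with different private information. Safe search algorithms control this risk [Burch et al., 2014, Moravčík et al., 2016, Brown and Sandholm, 2017], but they do not aim to profit from a particular opponent's mistakes.

SES [Liu et al., 2022] trades **safety** against **opponent exploitation** by mixing a worst-case objective with an average under an opponent model. The main theorem of that paper, Theorem 4.1, bounds the exploitability of the result. Its proof separates the infosets where the refinement helps the opponent from those where it hurts him. It estimates the model's deviation on each class and balances the two sums against each other. It then carries the estimate to the root by induction on infoset levels.

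In this paper, we measure the opponent's gain at each infoset by how far it falls short of his *largest* gain. This shortfall is nonnegative, so its averages under the model and under equilibrium can be compared term by term. The local estimate becomes a single line, inequality (8). One standard payoff identity supplies both the equilibrium condition needed in that line and the passage to the full game. The whole proof is in Appendix A.1 and invokes no earlier result.

The shorter argument also gives the optimal constant, as we show in Section 5. That section and Theorem 4.2 are supplements, and the safety proof does not depend on them.

## 2 Related work

Our argument draws on the analysis of safe search and applies it to opponent exploitation.

**Search in imperfect information games.** Burch et al. [2014] decompose a game through the opponent's counterfactual values at the top of its subgames. Moravčík et al. [2016] introduce the maxmargin objective. Brown and Sandholm [2017, Theorem 2] prove a $2\Delta$ bound for maxmargin search with inexact values, which corresponds to $\alpha=0$. Liu et al. [2022] take their induction from that paper. The identity (5) that we use instead is the usual decomposition of a payoff into trunk and subgame parts, and we claim no novelty for it. A related reach-weighted comparison appears in Kubíček et al. [2026, Theorem 1].

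**Opponent exploitation.** Mixing a modeled opponent with an unrestricted one is the idea behind the restricted Nash response of Johanson et al. [2007]. Milec et al. [2021] develop a depth-limited version. They also remark that the SES bound is loose and gives no guarantee for many parameter values. Ge et al. [2024] propose another search method, OX-Search, under a different safety criterion. Li and Huang [2026] certify each candidate strategy by computing a best response to it. These works establish guarantees for other algorithms.

The only earlier proof of the SES safety theorem that we know is that of Liu et al. [2022, Appendix B.1]. We keep its two starting observations: the search output scores at least as well as the constrained equilibrium strategy, and it cannot improve on that strategy against the equilibrium opponent. Our contribution is the way they are combined. The tool is the elementary change-of-measure inequality for nonnegative functions, familiar from importance sampling.

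## 3 Notations and background

We consider a finite two-player zero-sum extensive-form game with perfect recall. P1 is the opponent and P2 is the searching player. We write $u(x,y)$ for P1's expected payoff when P1 plays $x$ and P2 plays $y$. The **exploitability** of $y$ is
$$\exp(y)=\max_x u(x,y)-\min_{y'}\max_x u(x,y').$$

Fix a **blueprint** $\sigma=\langle\sigma_1,\sigma_2\rangle$ and a collection $\mathbb S$ of disjoint subgames. A **subgame** $S$ is a set of nodes that contains, along with each node, its descendants and its augmented infoset for each player [Burch et al., 2014]. An augmented infoset consists of nodes that a player cannot tell apart, whether or not he acts there. P1's augmented infosets partition the roots of $S$. We call the parts **root infosets** and write $I\in S_{\rm top}$. Let $\Sigma$ be the set of P2 strategies that agree with $\sigma_2$ outside $\mathbb S$.

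For $y\in\Sigma$, the **counterfactual value** $v^{\langle x,y\rangle}(I)$ is P1's expected payoff when play starts at a random node $h\in I$ and continues according to $\langle x,y\rangle$. The node is drawn in proportion to $\pi^\sigma_{-1}(h)$, the product of the chance and P2 probabilities on the path to $h$. Root infosets on which these weights all vanish cannot be reached and are omitted. The **counterfactual best response value** is
$$CBV^y(I)=\max_x v^{\langle x,y\rangle}(I).$$
It depends only on the part of $y$ in the subgame containing $I$.

Let $w_x(I)$ be the probability that play enters $I$ under $\langle x,y\rangle$. It is the same for all $y\in\Sigma$. Normalizing $w_x$ on $S_{\rm top}$ gives the **reach distribution** of $x$ in $S$. For functions $q,f$ on $S_{\rm top}$, we write $q\cdot f=\sum_{I\in S_{\rm top}}q(I)f(I)$.

## 4 Method

### 4.1 Safe Exploitation Search

In each $S\in\mathbb S$, let $p$ be the reach distribution of the actual opponent, and let the distribution $\hat p$ be an estimate of it. Given $\alpha\in[0,1]$, SES chooses P2's play in $S$ to maximize
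$$SE(y)=\alpha\,\hat p\cdot\big(v^\sigma-CBV^y\big)+(1-\alpha)\min_{I\in S_{\rm top}}\big(v^\sigma(I)-CBV^y(I)\big).\tag{1}$$
The differences $v^\sigma(I)-CBV^y(I)$ are the **margins** of $y$. Let $\sigma_2'\in\Sigma$ be any strategy that maximizes (1) in every $S\in\mathbb S$.

Let $\sigma^*=\langle\sigma_1^*,\sigma_2^*\rangle$ be a Nash equilibrium (NE) of the game in which P2 is restricted to $\Sigma$, and let $\tilde p$ be the reach distribution of $\sigma_1^*$ in each subgame. Taking maxima over the root infosets of all subgames, define
$$\Delta=\max_I\big|CBV^{\sigma_2^*}(I)-v^\sigma(I)\big|,\qquad \tau=\max_I\left|\frac{\hat p(I)}{\tilde p(I)}-1\right|,\qquad \kappa=\max_I\frac{\hat p(I)}{\tilde p(I)}.$$
As in the original theorem, the ratios are assumed to be defined. Note that $1\le\kappa\le1+\tau$.

**Theorem 4.1.** *(safety) If $\alpha\kappa<1$, then*
$$\exp(\sigma_2')\le\exp(\sigma_2^*)+\frac{2(1-\alpha)}{1-\alpha\kappa}\,\Delta.\tag{2}$$
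*In particular, if $1-(2\tau+1)\alpha>0$, then*
$$\exp(\sigma_2')\le\exp(\sigma_2^*)+\frac{2}{1-(2\tau+1)\alpha}\,\Delta.\tag{3}$$

Appendix A.1 contains the proof. Inequality (3) is Theorem 4.1 of Liu et al. [2022]. Inequality (2) shows that it suffices to control how much the model *overweights* an infoset relative to equilibrium. If $\hat p=\tilde p$, it recovers the maxmargin bound $2\Delta$ for every $\alpha<1$, whereas (3) diverges as $\alpha\to1$.

The proof studies P1's gain from the refinement at each root infoset,
$$d(I)=CBV^{\sigma_2'}(I)-CBV^{\sigma_2^*}(I).$$
This function also measures exploitation. Suppose that P1 enters $S$ according to $p$ and best responds inside it. Conditional on entering $S$, P2's advantage from playing $\sigma_2'$ instead of $\sigma_2^*$ is then $-p\cdot d$.

**Theorem 4.2.** *(opponent exploitation) Let $\alpha>0$ and $\eta=\min_{S\in\mathbb S}\max_{I\in S_{\rm top}}d(I)$. For a given $S\in\mathbb S$, let $\epsilon=\|\hat p-p\|_1$ and $R=\max_{S_{\rm top}}d-\min_{S_{\rm top}}d$. Then*
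$$-p\cdot d\ \ge\ \frac{1-\alpha}{\alpha}(\eta-2\Delta)-\frac{\epsilon R}{2}.\tag{4}$$

Appendix A.2 contains the proof. Theorem 4.2 of Liu et al. [2022] has $\epsilon\eta$ in place of $\epsilon R/2$, so the two statements agree when the model is exact. Their derivation uses $(p-\hat p)\cdot d\le\epsilon\eta$, which can fail when $d$ has a large negative entry. Proposition 5.2 shows that the statement itself can fail. This issue does not affect their safety theorem.

### 4.2 Gadget Game

The gadget game of Liu et al. [2022] gives an interpretation of the denominator in (2), though the proof does not use it. In that game, chance draws the root infoset from $\hat p$ with probability $\alpha$, and otherwise P1 chooses it. P1 can therefore produce any entry distribution that is pointwise at least $\alpha\hat p$.

Since $\alpha\hat p\le\alpha\kappa\tilde p$, he can spend part of his free probability to complete the forced entries to $\alpha\kappa\tilde p$. Against this portion, P2 cannot do better than $\sigma_2^*$. P1 still has probability $1-\alpha\kappa$ left to place on the infoset where the refinement is weakest.

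## 5 Example

Fix $k\ge1$, $\Delta>0$ and $M\ge2\Delta$. P1 secretly picks a row of Table 1. The single subgame begins after this move, and P2 picks one of the columns N, X, Y. After row 2 and column Y, P1 moves again and chooses the sign of his payoff. In the blueprint, P2 plays Y and P1 chooses the minus sign.

Table 1: Payoffs to P1, with the equilibrium and estimated reach distributions.

| Row | N | X | Y | $\tilde p$ | $\hat p$ |
|---|---|---|---|---|---|
| 1 | $0$ | $M$ | $\Delta$ | $\frac{k}{k+1}$ | $\frac{1}{k+1}$ |
| 2 | $0$ | $M-2\Delta$ | $\pm\Delta$ | $\frac{1}{2k+2}$ | $\frac{k}{2k+2}$ |
| 3 | $0$ | $2\Delta-(2k+1)M$ | $\Delta$ | $\frac{1}{2k+2}$ | $\frac{k}{2k+2}$ |

This family gives the following two results, which are verified in Appendix A.3.

**Proposition 5.1.** *(sharpness) Fix $\alpha\in[0,1]$, $\tau\ge0$ and $\Delta>0$, and consider instances with these parameters and $\kappa=1+\tau$. If $\alpha\kappa<1$, some instance has an SES output attaining equality in (2). If $\alpha\kappa\ge1$, then $\exp(\sigma_2')-\exp(\sigma_2^*)$ can be arbitrarily large.*

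**Proposition 5.2.** *Inequality (4) becomes false if $\epsilon R/2$ is replaced by $\epsilon\eta$. This happens even with one subgame, a unique SES output, and $1-(2\tau+1)\alpha>0$.*

## 6 Conclusion

The safety of SES follows from one payoff identity and one comparison between two averages of a nonnegative function. This argument recovers the theorem of Liu et al. [2022] and gives the best possible bound in terms of $\alpha$, $\tau$ and $\Delta$. One limitation carries over from the original result: these parameters refer to an equilibrium that the searching player generally does not know. By Proposition 5.1, a better guarantee for SES must use additional information about the game or the blueprint.

## A Proofs

### A.1 Proof of Theorem 4.1

For $y\in\Sigma$, let $U(x,y)$ be P1's best payoff against $y$ when he must follow $x$ outside $\mathbb S$. By perfect recall, his own contribution to the reach probability is constant on a root infoset $I$, so his expected payoff on entering $I$ is its counterfactual value. He also remembers which root infoset he entered, so he can optimize below each one separately. Hence
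$$U(x,y)=c(x)+\sum_{S\in\mathbb S}\ \sum_{I\in S_{\rm top}}w_x(I)\,CBV^y(I),\tag{5}$$
where $c(x)$, the contribution of the leaves outside $\mathbb S$, does not depend on $y$.

Fix $S\in\mathbb S$. On $S_{\rm top}$, let $d=CBV^{\sigma_2'}-CBV^{\sigma_2^*}$ and $M=\max d$.

**Equilibrium.** Let $y\in\Sigma$ follow $\sigma_2'$ in $S$ and $\sigma_2^*$ elsewhere. Since $\sigma^*$ is an NE of the restricted game,
$$U(\sigma_1^*,y)\ge u(\sigma_1^*,y)\ge u(\sigma_1^*,\sigma_2^*)=U(\sigma_1^*,\sigma_2^*).$$
By (5), the two ends differ by $\sum_{I\in S_{\rm top}}w_{\sigma_1^*}(I)d(I)$. Normalizing gives
$$\tilde p\cdot d\ge0.\tag{6}$$

**Optimality.** All margins of $\sigma_2^*$ lie in $[-\Delta,\Delta]$. Subtracting $d$ from them gives the margins of $\sigma_2'$, so the smallest of these is at most $\Delta-M$. Therefore
$$0\le SE(\sigma_2')-SE(\sigma_2^*)\le-\alpha\,\hat p\cdot d+(1-\alpha)(2\Delta-M).\tag{7}$$

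**Comparison.** Rearrange (7), then use $\hat p\le\kappa\tilde p$ with $M-d\ge0$, and finally use (6):
$$2(1-\alpha)\Delta\ \ge\ M-\alpha\,\hat p\cdot(M-d)\ \ge\ M-\alpha\kappa\,\tilde p\cdot(M-d)\ \ge\ (1-\alpha\kappa)M.\tag{8}$$

Thus $d\le b:=2(1-\alpha)\Delta/(1-\alpha\kappa)$ in every subgame. A play enters at most one root infoset, so the weights in (5) sum to at most one. As $b\ge0$, we get $U(x,\sigma_2')\le U(x,\sigma_2^*)+b$ for every $x$. Maximizing over $x$ proves (2), because $\max_xU(x,y)=\max_xu(x,y)$. Inequality (3) follows from $\kappa\le2\tau+1$ and $1-\alpha\le1$. ∎

### A.2 Proof of Theorem 4.2

Inequality (7) does not require $\alpha\kappa<1$. Together with $M\ge\eta$, it gives
$$-\hat p\cdot d\ge\frac{1-\alpha}{\alpha}(\eta-2\Delta).$$
Let $m$ be the average of the largest and smallest values of $d$ on $S_{\rm top}$, so that $|d-m|\le R/2$. The entries of $\hat p-p$ sum to zero, and hence
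$$(\hat p-p)\cdot d=(\hat p-p)\cdot(d-m)\ge-\epsilon R/2.$$
Adding the two inequalities proves (4). ∎

### A.3 Proofs of Propositions 5.1 and 5.2

In Table 1, let $\sigma_1^*$ draw the row from $\tilde p$ and choose the plus sign, and let $\sigma_2^*$ play N. Against $\sigma_1^*$, the columns pay P1 $0$, $0$ and $\Delta$. Against N, every row pays $0$. So $\sigma^*$ is an NE, with $\exp(\sigma_2^*)=0$ and $CBV^{\sigma_2^*}=0$. The pure strategy X has exploitability $M$.

The blueprint values are $v^\sigma=(\Delta,-\Delta,\Delta)$, so the blueprint error is indeed $\Delta$. The ratios $\hat p/\tilde p$ are $(1/k,k,k)$, so $\kappa=k$ and $\tau=k-1$.

Moving probability from Y to N strictly lowers all three counterfactual best response values. Hence no maximizer of (1) uses Y. If P2 plays X with probability $s$ and N otherwise, the margins are
$$\Delta-sM,\qquad-\Delta-s(M-2\Delta),\qquad\Delta+s\big((2k+1)M-2\Delta\big).$$
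The second is the smallest for all $s\in[0,1]$. The $\hat p$-average of column X is $-(k-1)M$. The objective therefore equals
$$SE(\mathrm N)+s\big[\,2(1-\alpha)\Delta-(1-\alpha k)M\,\big].\tag{9}$$
So X is a maximizer when the bracket is nonnegative, and it is the only maximizer when the bracket is positive.

**Proposition 5.1.** Take $k=1+\tau$. If $\alpha k<1$, choose $M=2(1-\alpha)\Delta/(1-\alpha k)$, which is at least $2\Delta$. The bracket vanishes, and X attains equality in (2). If $\alpha k\ge1$, the bracket is nonnegative for every $M\ge2\Delta$, so the exploitability $M$ is unbounded. ∎

**Proposition 5.2.** Take $\alpha=1/4$, $k=2$, $\Delta=2$ and $M=5$. Then $1-(2\tau+1)\alpha=1/4$, and the bracket in (9) is $1/2$. The unique SES output is X, with $d=(5,1,-21)$ and $\eta=5$. The estimate $\hat p$ is uniform. If the actual opponent always picks row 1, then $\epsilon=4/3$ and
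$$-p\cdot d=-5<-\frac{11}{3}=\frac{1-\alpha}{\alpha}(\eta-2\Delta)-\epsilon\eta.\qquad∎$$
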